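# Two Averages of One Likelihood Ratio: Non-Asymptotic Convergence of EM in KL Divergence via Geometric Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expectation maximization (EM) never decreases the likelihood, and for exponential families this monotonicity comes with a rate. Kunstner, Kumar and Schmidt showed that one of the first $T$ steps moves the complete-data distribution, in Kullback-Leibler (KL) divergence, by at most the initial optimality gap divided by $T$. Their proof rewrites EM as mirror descent and then translates the result back to distributions. We give a shorter proof that needs neither translation. It averages the log-ratio of two successive models in two ways, and uses only Jensen's inequality and Fatou's lemma. No gradient, Bregman divergence or convex conjugate appears. The constant is unchanged, and the argument applies to any convex set of natural parameters. We also recover the guarantees for stationarity and for generalized EM.

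## 1 INTRODUCTION

Expectation maximization (EM) fits a model with latent variables by alternately computing their posterior and refitting the model to the completed data. Dempster et al. (1977) showed that the negative log-likelihood $\mathcal L$ cannot increase along the iterations. Kunstner et al. (2021) made this quantitative for exponential families. Their main result (their Proposition 2) is that the complete-data distributions $p_{\theta_t}$ satisfy

$$
\min_{t\le T}\ \mathrm{KL}[p_{\theta_{t+1}}\,\|\,p_{\theta_t}]\ \le\ \frac{\mathcal L(\theta_1)-\mathcal L^*}{T}, \tag{1}
$$

where $\mathcal L^*$ is a lower bound on $\mathcal L$.

Although (1) involves only distributions, its proof goes through the calculus of the log-partition function $A$. It matches the gradients of the objective and the EM surrogate, completes a Bregman divergence to obtain a mirror descent step, and substitutes the first-order condition of that step. It then identifies the remaining Bregman divergence with a KL divergence, using the formula for $\nabla A$. This viewpoint has since been developed for spaces of measures (Aubin-Frankowski et al., 2022) and mixtures of experts (Fruytier et al., 2024).

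The shortest alternative we know treats EM as a difference-of-convex method (Yuille and Rangarajan, 2003), for which $O(1/T)$ rates are available (Abbaszadehpeivasti et al., 2021; Yurtsever and Sra, 2022; Faust et al., 2023). For EM, such rates control the decrease of the surrogate or a Bregman divergence between iterates. Reaching (1) from there takes the same calculus of $A$.

We work instead with the log-ratio $\ell=\log(p_{\theta_{t+1}}/p_{\theta_t})$. Writing $q_{\theta_t}$ for the current posterior, the whole argument is

$$
\mathrm{KL}[p_{\theta_{t+1}}\,\|\,p_{\theta_t}]
=\mathbb E_{p_{\theta_{t+1}}}[\ell]
\ \le\ \mathbb E_{q_{\theta_t}}[\ell]
\ \le\ \log\mathbb E_{q_{\theta_t}}[e^{\ell}]
=\mathcal L(\theta_t)-\mathcal L(\theta_{t+1}). \tag{2}
$$

The second inequality is Jensen's. The first holds because the M-step did not stop partway between $\theta_t$ and $\theta_{t+1}$. The three routes to (1) use the following ingredients.

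| Ingredient | Mirror descent | Difference of convex | This proof |
|---|---|---|---|
| Jensen's inequality, in some form | yes | yes | yes |
| Posterior moments as a (sub)gradient | yes | yes | no |
| Differentiability of $A$ and the formula for $\nabla A$ | yes | yes | no |
| Bregman divergence and its identification with KL | yes | yes | no |
| Use of the M-step | gradient equation | gradient equation | one comparison and a scalar limit |

Both inequalities in (2) have precedents. The second is the classical reason that EM is monotone. The first is a form of the Pythagorean inequality for reverse information projections onto log-convex sets, and we borrow the idea of proving it by geometric interpolation from Csiszár and Matúš (2003). We prove it directly for ratios, because for continuous data the divergence from the completed data to the model is infinite. The projection view of EM is due to Csiszár and Tusnády (1984), and Bavaud (2016) points out the role of log-convexity in it. When only mixture weights are fitted, the one-step bound goes back to Cover (1984), in the language of portfolios. Our contribution is the observation that these two short arguments prove (1) in full, which we have not seen stated.

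In what follows we:

- Prove (1) from the definitions, with the same constant and weaker assumptions.
- Deduce the stationarity and generalized EM guarantees of Kunstner et al. (2021).
- Apply the same proof to constrained models, where the M-step need not match moments.

## 2 EXPECTATION-MAXIMIZATION AND EXPONENTIAL FAMILIES

Let $x$ be the observed data and $z$ the latent variables. The complete-data density is

$$
p_\theta(x,z)=h(x,z)\exp\big(\langle S(x,z),\theta\rangle-A(\theta)\big),\qquad \theta\in\Omega, \tag{3}
$$

where $A$ normalizes the density and $\Omega\subseteq\operatorname{dom}A=\{\theta\in\mathbb R^d: A(\theta)<\infty\}$. Integrals are sums for discrete variables, and ratios of densities are taken on the common support $\{h>0\}$. The objective and the posterior are

$$
\mathcal L(\theta)=-\log\int p_\theta(x,z)\,dz,
\qquad
q_\theta(z)=e^{\mathcal L(\theta)}\,p_\theta(x,z).
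$$

We take $\mathcal L$ to be finite on $\Omega$, as it must be for the posterior to exist. The expectation $\mathbb E_{q_\theta}$ integrates over $z$ with $x$ fixed at its observed value, while $\mathbb E_{p_\theta}$ integrates over both variables.

From $\theta$, EM moves to a minimizer of the surrogate $Q_\theta(\phi)=-\mathbb E_{q_\theta}[\log (p_\phi/h)]$. Equivalently, it maximizes the *gain*

$$
G_\theta(\phi)=\mathbb E_{q_\theta}\Big[\log\frac{p_\phi}{p_\theta}\Big],
$$

which is the decrease $Q_\theta(\theta)-Q_\theta(\phi)$. The gain is well defined in $[-\infty,\infty)$ because $p_\phi/p_\theta$ is $q_\theta$-integrable. We write $\theta^+$ for any maximizer of $G_\theta$ over $\Omega$, so that $\theta_{t+1}=\theta_t^+$.

## 3 EM AND GEOMETRIC INTERPOLATION

The gain of an EM step lies between the change in the model and the progress on the objective.

**Proposition 1.** *If $\Omega$ is convex, every EM step from $\theta$ to $\theta^+$ satisfies*

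$$
\mathrm{KL}[p_{\theta^+}\,\|\,p_\theta]\ \le\ G_\theta(\theta^+)\ \le\ \mathcal L(\theta)-\mathcal L(\theta^+).
$$

The proof uses one property of (3): averaging two natural parameters gives the normalized geometric mean of their densities.

*Proof of Proposition 1.* For any $\phi\in\Omega$, Jensen's inequality gives

$$
G_\theta(\phi)\le\log\mathbb E_{q_\theta}\Big[\frac{p_\phi}{p_\theta}\Big]
=\log\Big(e^{\mathcal L(\theta)}\!\int p_\phi(x,z)\,dz\Big)
=\mathcal L(\theta)-\mathcal L(\phi). \tag{4}
$$

This proves the second inequality. It also shows that $g=G_\theta(\theta^+)$ is finite, since $g\ge G_\theta(\theta)=0$.

For the first inequality, let $\ell=\log(p_{\theta^+}/p_\theta)$ and $0<\lambda<1$. The point $\phi=(1-\lambda)\theta^++\lambda\theta$ lies in $\Omega$ and has density

$$
p_\phi=p_{\theta^+}\,e^{-\lambda\ell}/Z,\qquad Z=\mathbb E_{p_{\theta^+}}[e^{-\lambda\ell}].
$$

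Hence $\log(p_\phi/p_\theta)=(1-\lambda)\ell-\log Z$, and the gain of $\phi$ is $(1-\lambda)g-\log Z$. This cannot exceed the maximum gain $g$, so

$$
g\ \ge\ \frac{-\log Z}{\lambda}\ \ge\ \frac{1-Z}{\lambda}
=\mathbb E_{p_{\theta^+}}\Big[\frac{1-e^{-\lambda\ell}}{\lambda}\Big].
$$

As $\lambda\downarrow0$, the integrand tends to $\ell$. By convexity of the exponential it is at least $1-e^{-\ell}=1-p_\theta/p_{\theta^+}$, which is $p_{\theta^+}$-integrable. Fatou's lemma gives $g\ge\mathbb E_{p_{\theta^+}}[\ell]=\mathrm{KL}[p_{\theta^+}\|p_\theta]$. ∎

A reader who takes as given that the M-step matches moments, $\mathbb E_{p_{\theta^+}}[S]=\mathbb E_{q_\theta}[S]$, can skip the interpolation. As $\ell$ is affine in $S$, its two averages are then equal, and (2) is a one-line proof. The interpolation replaces both that fact and the differentiation of $A$ behind it.

## 4 ASSUMPTIONS AND CONVEX CONSTRAINTS

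Kunstner et al. (2021) prove (1) under three conditions.

- **A1** The family (3) is minimal and steep, and $\Omega$ is the interior of $\operatorname{dom}A$. Minimal means that $S$ satisfies no nontrivial affine relation almost everywhere. Steep means that $\|\nabla A\|\to\infty$ at the boundary of $\Omega$.
- **A2** There is a finite $\mathcal L^*$ with $\mathcal L\ge\mathcal L^*$ throughout $\Omega$.
- **A3** For each $\theta\in\Omega$, the set $\{\phi\in\Omega:Q_\theta(\phi)\le Q_\theta(\theta)\}$ is compact.

From A1 we need only that $\Omega$ is convex. This holds because $e^{A(\theta)}=\iint h\,e^{\langle S,\theta\rangle}$ is convex in $\theta$, so $\operatorname{dom}A$ and its interior are convex. The only role of A3 is to ensure that the M-step has a solution, so that the algorithm is defined. Appendix A contains this routine check.

## 5 CONVERGENCE OF EM FOR EXPONENTIAL FAMILIES

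The main result follows by summing over the iterations.

**Proposition 2.** *Suppose $\Omega$ is convex and A2 holds. Then any EM iterates $\theta_1,\dots,\theta_{T+1}$ satisfy*

$$
\min_{t\le T}\mathrm{KL}[p_{\theta_{t+1}}\|p_{\theta_t}]
\ \le\ \frac1T\sum_{t=1}^T\mathrm{KL}[p_{\theta_{t+1}}\|p_{\theta_t}]
\ \le\ \frac{\mathcal L(\theta_1)-\mathcal L^*}{T}.
$$

*In particular, (1) holds under A1–A3.*

*Proof of Proposition 2.* By Proposition 1, the $t$-th divergence is at most $\mathcal L(\theta_t)-\mathcal L(\theta_{t+1})$. These differences sum to $\mathcal L(\theta_1)-\mathcal L(\theta_{T+1})\le\mathcal L(\theta_1)-\mathcal L^*$. ∎

This completes the proof of the main theorem. The rest of this section gives companion results, with details in Appendix B.

### 5.1 Connection to Stationarity

Write $s(\theta)=\mathbb E_{q_\theta}[S]$ and $\mu_t=\mathbb E_{p_{\theta_t}}[S]$. Let $A^*$ be the convex conjugate of $A$, and let $D_f(u,v)=f(u)-f(v)-\langle\nabla f(v),u-v\rangle$. Kunstner et al. (2021, Corollary 2) measure stationarity by $D_{A^*}(s(\theta_t),\mu_t)$. This is the middle term of Proposition 1, so no further inequality is needed.

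**Corollary 1.** *Under A1–A3, $D_{A^*}(s(\theta_t),\mu_t)=G_{\theta_t}(\theta_t^+)$, and*

$$
\min_{t\le T}D_{A^*}(s(\theta_t),\mu_t)\le\frac{\mathcal L(\theta_1)-\mathcal L^*}{T}.
$$

*Moreover, $\nabla\mathcal L(\theta_t)=\mu_t-s(\theta_t)$, and this gradient vanishes whenever the divergence does.*

### 5.2 Generalized EM

Inequality (4) holds for every $\phi$, so it also covers inexact and randomized M-steps. Fix $\theta_1$ and let $Q_t^*=\min_{\phi\in\Omega} Q_{\theta_t}(\phi)$. Suppose the updates $\theta_{t+1}\in\Omega$ satisfy

$$
\mathbb E\big[Q_{\theta_t}(\theta_{t+1})-Q_t^*\mid\theta_t\big]\le(1-c)\big(Q_{\theta_t}(\theta_t)-Q_t^*\big)+\epsilon_t \tag{5}
$$

for constants $c\in(0,1]$ and $\epsilon_t\ge0$.

**Theorem 1.** *Under A1–A3 and (5),*

$$
\min_{t\le T}\mathbb E\big[D_{A^*}(s(\theta_t),\mu_t)\big]\le\frac{\mathcal L(\theta_1)-\mathcal L^*+\sum_{t=1}^T\epsilon_t}{c\,T}.
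$$

The cases $\epsilon_t=0$ and $c=1$ are the multiplicative and additive error bounds of Kunstner et al. (2021, Theorems 1 and 2).

### 5.3 EM for Log-Convex Models

The proofs of Propositions 1 and 2 apply unchanged to any family of densities that has a common support and is closed under normalized weighted geometric means. The family need not be open or finite-dimensional.

For example, fit a Gaussian mixture with positive weights to $n$ points in $\mathbb R^m$, subject to a floor $\Sigma_k\succeq\sigma^2I$ on the covariances, with $\sigma>0$. Without the floor, A2 fails. With it, the M-step can end on the boundary, where moments are not matched. Our argument still applies and gives, from any feasible initialization,

$$
\min_{t\le T}\mathrm{KL}[p_{\theta_{t+1}}\|p_{\theta_t}]\le\frac{\mathcal L(\theta_1)-\frac{nm}{2}\log(2\pi\sigma^2)}{T}. \tag{6}
$$

## 6 DISCUSSION

The rate (1) requires only one addition to the classical proof that EM is monotone. That proof compares the new model with the old one. Comparing it also with the models in between produces the KL divergence.

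Those intermediate models are needed. Take $p_\theta=\mathcal N(\theta,1)$ with no latent variable, $x=1+\varepsilon$ with $0<\varepsilon<1$, and $\theta=0$. If $\Omega=\{0,2\}$, the M-step moves to $2$. The KL divergence is then $2$, while the objective decreases by only $2\varepsilon$. If instead $\Omega=\mathbb R$, all three terms in Proposition 1 equal $x^2/2$, so its constants cannot be improved.

We have not revisited the local rates of Kunstner et al. (2021), or their results on priors, stochastic EM and the E-step. Local rates depend on curvature, and mirror descent remains a natural language for them.

---

# Supplementary Materials

## A Supplementary material for Section 4: Assumptions and Convex Constraints

We check that EM is defined under A1–A3. As $\Omega$ is open, it contains $\theta\pm\delta e_i$ for small $\delta>0$ and every coordinate vector $e_i$. The likelihood is finite at these points, so $\mathbb E_{q_\theta}[e^{\pm\delta S_i}]<\infty$. Thus $s(\theta)=\mathbb E_{q_\theta}[S]$ exists, $Q_\theta$ is finite on $\Omega$, and

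$$
G_\theta(\phi)=Q_\theta(\theta)-Q_\theta(\phi)=\langle s(\theta),\phi-\theta\rangle-A(\phi)+A(\theta). \tag{7}
$$

By Hölder's inequality $A$ is convex, so it is continuous on the open set $\Omega$. Therefore $G_\theta$ attains its maximum over the nonempty compact set $\{\phi\in\Omega:G_\theta(\phi)\ge0\}$ of A3. This is also its maximum over $\Omega$.

## B Supplementary material for Section 5: Convergence of EM for Exponential Families

### B.1 Stationarity (Corollary 1)

The statement of Corollary 1 mentions gradients and conjugates, so we need two textbook facts to interpret it. Neither is used for Propositions 1 and 2.

1. A function $\theta\mapsto\log\int e^{\langle S,\theta\rangle}d\nu$ is differentiable in the interior of the set where it is finite. Its gradient is the mean of $S$ under the probability measure proportional to $e^{\langle S,\theta\rangle}\nu$ (Brown, 1986, Chapter 2).
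2. Under A1, $\nabla A$ is a bijection from $\Omega$ onto the interior of $\operatorname{dom}A^*$, with inverse $\nabla A^*$ (Rockafellar, 1970, Theorem 26.5).

*Proof of Corollary 1.* Fix $\theta\in\Omega$, and put $s=s(\theta)$ and $\mu=\mathbb E_{p_\theta}[S]=\nabla A(\theta)$. Then $\nabla A^*(\mu)=\theta$ and $A^*(\mu)=\langle\theta,\mu\rangle-A(\theta)$, so

$$
D_{A^*}(s,\mu)=A^*(s)-\langle s,\theta\rangle+A(\theta)
=\sup_{\phi\in\mathbb R^d}\big\{\langle s,\phi-\theta\rangle-A(\phi)+A(\theta)\big\}.
$$

By (7), the concave function in braces equals $G_\theta$ on the open set $\Omega$. Its local maximizer $\theta^+$ is therefore global, and the supremum is $G_\theta(\theta^+)$. Summing (4) over the iterations gives the rate.

Next, $\mathcal L(\theta)=A(\theta)-\log\int h\,e^{\langle S,\theta\rangle}dz$. Applying the first fact to both terms gives $\nabla\mathcal L(\theta)=\mu-s$. If $D_{A^*}(s,\mu)=0$, then $\theta$ itself maximizes $G_\theta$, so $0=\nabla G_\theta(\theta)=s-\mu$. ∎

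The mirror descent description (Kunstner et al., 2021, Proposition 1) can also be read off here. Substituting $s=\nabla A(\theta)-\nabla\mathcal L(\theta)$ in (7) and using (4) gives

$$
\mathcal L(\phi)\le\mathcal L(\theta)-G_\theta(\phi)=\mathcal L(\theta)+\langle\nabla\mathcal L(\theta),\phi-\theta\rangle+D_A(\phi,\theta).
$$

The M-step minimizes this upper bound. Averaging $\log(p_\theta/p_\phi)$ under $p_\theta$ shows that $D_A(\phi,\theta)=\mathrm{KL}[p_\theta\|p_\phi]$.

### B.2 Generalized EM (Theorem 1)

*Proof of Theorem 1.* Let $\Delta_t=\mathcal L(\theta_t)-\mathcal L^*\ge0$ and $g_t=G_{\theta_t}(\theta_t^+)=Q_{\theta_t}(\theta_t)-Q_t^*\ge0$. By Appendix B.1, $g_t=D_{A^*}(s(\theta_t),\mu_t)$. Inequality (4) with $\phi=\theta_{t+1}$ reads

$$
\Delta_{t+1}\le\Delta_t-g_t+\big(Q_{\theta_t}(\theta_{t+1})-Q_t^*\big).
$$

Conditioning on $\theta_t$ and applying (5) gives $c\,g_t+\mathbb E[\Delta_{t+1}\mid\theta_t]\le\Delta_t+\epsilon_t$. All terms are nonnegative, and by induction their expectations are finite. Taking expectations and summing gives $c\sum_{t\le T}\mathbb E[g_t]\le\Delta_1+\sum_{t\le T}\epsilon_t$. Bounding the minimum by the average finishes the proof. ∎

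### B.3 Gaussian mixtures with a covariance floor (Equation 6)

A weighted geometric mean of two Gaussian densities is a positive multiple of a Gaussian density, whose precision is the weighted average of the two precisions. Averaging preserves the constraint $0\prec\Sigma_k^{-1}\preceq\sigma^{-2}I$, and normalization absorbs the multiples into the mixture weights. The complete-data family is thus closed under normalized weighted geometric means.

Each component density is at most $(2\pi\sigma^2)^{-m/2}$, so A2 holds with $\mathcal L^*=\frac{nm}2\log(2\pi\sigma^2)$.

It remains to see that the M-step has a solution. All posterior weights are positive, so the mixture weights and means have their usual closed forms. Each precision then minimizes $\operatorname{tr}(\Lambda C_k)-\log\det\Lambda$ over the bounded set $0\prec\Lambda\preceq\sigma^{-2}I$, where $C_k\succeq0$ is the weighted sample covariance. This function is continuous and tends to $+\infty$ as $\Lambda$ becomes singular, so its minimum is attained. Proposition 2 now gives (6). ∎
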